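# A short proof of sharp adaptation for inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavalier and Tsybakov (2002) showed that, in a Gaussian sequence model with polynomially growing variances, a penalized blockwise Stein rule asymptotically attains the exact minimax risk on a wide scale of ellipsoids. We give a short, self-contained proof for the same estimator under the same assumptions. An algebraic identity for the loss of positive-part shrinkage replaces Stein's lemma and the separate treatment of weak and strong signals. The resulting bound is compared directly with the minimax risk, so Pinsker's theorem is not needed. The oracle inequalities for monotone and for blockwise constant weights are recovered as well.

*Mathematics Subject Classification:* 62G05, 62G20

*Key words:* Inverse problems – Blockwise Stein rule – Exact minimax risk – Oracle inequalities

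## 1. Introduction

Let $A$ be a known injective compact operator between Hilbert spaces, and suppose that $Af$ is observed in Gaussian white noise of level $0<\varepsilon<1$. In the singular bases of $A$ the data are

$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad k=1,2,\dots, \tag{1.1}$$

where the $b_k>0$ are known, the $\xi_k$ are independent standard normal variables, and $\theta\in\ell_2$ is the coefficient sequence of $f$.

Pinsker (1980) found the asymptotic minimax risk when $\theta$ lies in a known ellipsoid. For direct observations, Efroimovich and Pinsker (1984) attained it adaptively by blockwise shrinkage. Cavalier and Tsybakov (2002), cited below as CT, treated polynomially decreasing $b_k$. Their main theorem (Theorem 2 there) says that a single penalized blockwise Stein rule is asymptotically minimax on every ellipsoid with monotone axes whose minimax risk is not extremely small.

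The proof in CT separates blocks with weak and strong signal. The first case uses the unbiased risk formula of Stein (1981) and two deviation inequalities. The second uses the domination of the Stein rule by its positive part, followed by integration by parts. Monotone weights are then approximated by blockwise constant ones, and Pinsker's theorem completes the argument. Marteau (2010) obtained the blockwise oracle inequality in another way, through risk hulls and ordered processes.

For $b_k\equiv1$ and the unpenalized rule there is a short classical argument [Tsybakov (2009), Chapter 3]. It does not yield the theorem of CT, because it loses a multiple of the largest coordinate variance in every block. In an ill-posed problem this loss exceeds the minimax risk of sufficiently smooth classes.

Our proof rests on two observations. The first is that the rule $\hat\lambda=(1-c/\|\theta+z\|^2)_+$ satisfies

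$$\|\hat\lambda(\theta+z)-\theta\|^2=(1-\hat\lambda)\|\theta\|^2+\hat\lambda(\|z\|^2-c) \tag{1.2}$$

for every signal $\theta$ and every noise vector $z$. A variance computation bounds the mean of the first term by nearly the oracle risk. The second term is at most $(\|z\|^2-c)_+$, which does not involve the signal.

The second observation is that a point of the ellipsoid stays in it when the energy of each block is moved into the preceding block and spread there arbitrarily. The ellipsoid therefore contains a product of balls, and this product gives the matching lower bound.

Several ingredients have earlier sources. Identity (1.2) is an application of Stewart's theorem from elementary geometry, although we know of no previous use of it for this problem. Pathwise bounds for Stein shrinkage, with non-sharp constants, appear in Chesneau, Fadili and Starck (2010). The expectation of $(\|z\|^2-c)_+$ is the quantity by which Marteau (2010) calibrates the penalty. A shift by one block is applied to weights by Nemirovski (2000) and by CT. The use of a slightly contracted Gaussian prior goes back to Pinsker (1980). No result of these papers is assumed below.

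## 2. Linear and minimax risks in sequence space

Put $\bar y_k=y_k/b_k$ and $v_k=\varepsilon^2b_k^{-2}$, so that $\bar y_k=\theta_k+\sqrt{v_k}\,\xi_k$. The linear estimator $\{\lambda_k\bar y_k\}$ has risk

$$R_\varepsilon(\lambda,\theta)=\sum_k\big((1-\lambda_k)^2\theta_k^2+\lambda_k^2v_k\big).$$

Let $\Lambda_{mon}$ be the set of non-increasing sequences $\lambda\in\ell_2$ with values in $[0,1]$. For $s\ge0$ and $v>0$, define

$$H(s,v)=\min_{0\le t\le1}\big((1-t)^2s+t^2v\big)=\frac{sv}{s+v}. \tag{2.1}$$

The function $H$ is non-decreasing in each argument and homogeneous of degree one. Hence multiplying one argument by $K\ge1$ multiplies $H$ by at most $K$.

By a *monotone ellipsoid* we mean a set

$$\Theta=\Big\{\theta:\sum_ka_k^2\theta_k^2\le Q\Big\},\qquad 0\le a_1\le a_2\le\cdots,\quad a_k\to\infty,\quad Q>0.$$

Its minimax risk is $r_\varepsilon(\Theta)=\inf_T\sup_{\theta\in\Theta}\mathbf E_\theta\|T-\theta\|^2$, where $T$ ranges over all estimators.

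## 3. The estimator and oracle inequalities

Given integers $1=\kappa_0<\kappa_1<\cdots$, let $I_j=\{\kappa_{j-1},\dots,\kappa_j-1\}$ and $\|x\|_{(j)}^2=\sum_{k\in I_j}x_k^2$. For all $j\ge1$ set

$$s_j=\|\theta\|_{(j)}^2,\qquad \sigma_j^2=\sum_{k\in I_j}v_k,\qquad \Delta_j=\sigma_j^{-2}\max_{k\in I_j}v_k .$$

The estimator of CT uses the first $J$ blocks and penalties $\varphi_j>0$. With $N=\kappa_J-1$, it is

$$\tilde\theta_k=\Big(1-\frac{(1+\varphi_j)\sigma_j^2}{\|\bar y\|_{(j)}^2}\Big)_+\bar y_k\quad(k\in I_j,\ j\le J),\qquad \tilde\theta_k=0\quad(k>N). \tag{3.1}$$

**Lemma 1.** *Identity (1.2) holds for all $c>0$ and all vectors $\theta,z$ in a Euclidean space, with $\hat\lambda=0$ if $\theta+z=0$.*

*Proof.* Expanding the squares gives, for every real $t$,

$$\|t(\theta+z)-\theta\|^2=(1-t)\|\theta\|^2+t\|z\|^2-t(1-t)\|\theta+z\|^2 .$$

Take $t=\hat\lambda$, and note that either $\hat\lambda=0$ or $(1-\hat\lambda)\|\theta+z\|^2=c$. □

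Taking expectations leads to an inequality that holds for arbitrary blocks and arbitrary $b_k>0$.

**Proposition 1.** *If $0<\varphi_j\le1$ for $j\le J$, then for every $\theta\in\ell_2$,*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le\sum_{j\le J}(1+\varphi_j+4\Delta_j)H(s_j,\sigma_j^2)+\sum_{j>J}s_j+\sum_{j\le J}\frac{4\Delta_j}{\varphi_j}\,\sigma_j^2e^{-\varphi_j^2/(8\Delta_j)} .$$

We now state the assumptions of the main theorem, with the labels they have in CT. Let $\nu=\nu_\varepsilon\ge2$ be an integer tending to infinity as $\varepsilon\to0$, and let $\rho=1/\log\nu$. As in CT, $\lfloor x\rfloor$ is the largest integer strictly below $x$.

**(B1)** *$\kappa_1=\nu$ and $\kappa_j=\kappa_{j-1}+\lfloor\nu\rho(1+\rho)^{j-1}\rfloor$ for $j\ge2$. Moreover $J=\min\{j:\kappa_j>N^*\}$, where $N^*$ is any positive integer with $N^*\ge\max\{m:\sum_{k\le m}v_k\le\rho^{-3}\}$.*

**(B2)** *$\varphi_j=\Delta_j^\gamma$ for a fixed $0<\gamma<1/2$.*

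**(B4)** *$b_k=b_*k^{-\beta}(1+o(1))$ as $k\to\infty$, for some $b_*>0$ and $\beta\ge0$.*

**Lemma 2.** *Under (B1), (B2) and (B4), as $\varepsilon\to0$:*

*(a) $\sup_j\Delta_j\to0$ and $\sigma_1^2=O(\varepsilon^2\nu^{2\beta+1})$;*

*(b) $\sup_{j\ge2}\sigma_j^2/\sigma_{j-1}^2\le1+o(1)$;*

*(c) $\inf_{j\ge J}\sigma_j^2\to\infty$;*

*(d) $\sum_{j\ge1}\sigma_j^2e^{-\varphi_j^2/(8\Delta_j)}=o(\varepsilon^2)$.*

The upper and lower bounds will both be expressed through one functional. It pairs the noise in each block with the signal in the next:

$$S_\varepsilon(\theta)=\sum_{j\ge1}H(s_{j+1},\sigma_j^2).$$

**Proposition 2.** *Assume (B1), (B2) and (B4), and fix $M>0$. As $\varepsilon\to0$, uniformly over $\theta\in\ell_2$ with $S_\varepsilon(\theta)\le M$,*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le(1+o(1))\,S_\varepsilon(\theta)+O(\varepsilon^2\nu^{2\beta+1}).$$

Propositions 1 and 2 and Lemma 2 are proved in Section 6. The monotone oracle inequality, Corollary 3 of CT, follows at once, though the minimax theorem will not need it.

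**Corollary 1.** *Assume (B1), (B2) and (B4), and fix $M>0$. Then*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le(1+o(1))\inf_{\lambda\in\Lambda_{mon}}R_\varepsilon(\lambda,\theta)+O(\varepsilon^2\nu^{2\beta+1})$$

*uniformly over those $\theta$ for which the infimum is at most $M$, and in particular over $\|\theta\|^2\le M$.*

*Proof.* For $\lambda\in\Lambda_{mon}$, the choice $t=\lambda_{\kappa_j}$ in (2.1) gives

$$H(s_{j+1},\sigma_j^2)\le\sum_{k\in I_{j+1}}(1-\lambda_k)^2\theta_k^2+\sum_{k\in I_j}\lambda_k^2v_k .$$

Thus $S_\varepsilon(\theta)\le R_\varepsilon(\lambda,\theta)$, and Proposition 2 applies. For the last assertion, note that $R_\varepsilon(0,\theta)=\|\theta\|^2$. □

## 4. Sharp adaptation on ellipsoids

The same functional bounds the minimax risk from below. The next proposition is also proved in Section 6.

**Proposition 3.** *For arbitrary blocks, every monotone ellipsoid $\Theta$ and every $\theta\in\Theta$,*

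$$r_\varepsilon(\Theta)\ge\big(1-5\sup_j\Delta_j^{1/4}\big)S_\varepsilon(\theta).$$

We can now deduce Theorem 2 of CT.

**Theorem 1.** *Assume (B1), (B2) and (B4). Let $\Theta$ be a monotone ellipsoid such that*

$$\varepsilon^2\nu^{2\beta+1}=o(r_\varepsilon(\Theta)),\qquad\varepsilon\to0. \tag{4.1}$$

*Then the estimator (3.1) satisfies*

$$\sup_{\theta\in\Theta}\mathbf E_\theta\|\tilde\theta-\theta\|^2=(1+o(1))\,r_\varepsilon(\Theta),\qquad\varepsilon\to0 .$$

*Proof.* Fix $n$ with $a_n>0$. The estimator that keeps $\bar y_1,\dots,\bar y_n$ and discards the other coordinates shows that $r_\varepsilon(\Theta)\le\sum_{k\le n}b_k^{-2}+Q/a_n^2$ for all $\varepsilon<1$. By Proposition 3 and Lemma 2(a),

$$\sup_{\theta\in\Theta}S_\varepsilon(\theta)\le(1+o(1))\,r_\varepsilon(\Theta)=O(1).$$

Proposition 2 therefore gives

$$\sup_{\theta\in\Theta}\mathbf E_\theta\|\tilde\theta-\theta\|^2\le(1+o(1))\,r_\varepsilon(\Theta)+O(\varepsilon^2\nu^{2\beta+1}). \tag{4.2}$$

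The last term is negligible by (4.1), and the left side is at least $r_\varepsilon(\Theta)$ by definition. □

*Remark 1.* The $o$ and $O$ terms in (4.2) depend on $\Theta$ only through an upper bound on $r_\varepsilon(\Theta)$. The theorem thus holds uniformly over any family of monotone ellipsoids on which the minimax risks are uniformly bounded and (4.1) is uniform.

## 5. Examples

Take $\nu=\max(\lfloor\log\log(1/\varepsilon)\rfloor,2)$, and suppose that $a_k\le\exp(\alpha k^q)$ for some $\alpha,q>0$. Then (4.1) holds. To see this, let $n$ be the largest integer with $\exp(2\alpha n^q)\le1/\varepsilon$. The sequence whose only non-zero coordinate is $\theta_n=\sqrt{Q\varepsilon}$ lies in $\Theta$. Since $n/\nu\to\infty$, we have $n\in I_{j+1}$ with $j\ge2$ for small $\varepsilon$. Proposition 3 and (6.4) below give

$$r_\varepsilon(\Theta)\ge(1-o(1))H(Q\varepsilon,\sigma_j^2)\asymp\varepsilon^2\rho\,n^{2\beta+1},$$

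which implies (4.1). This recovers Corollary 4 of CT.

In particular, consider periodic deconvolution with an even kernel whose eigenvalues in the trigonometric basis are positive and satisfy (B4). One estimator is then asymptotically minimax on all the usual Sobolev, analytic and supersmooth ellipsoids.

## 6. Proofs

When working in a single block $I$ we drop the index $j$ and write $Z=(\sqrt{v_k}\,\xi_k)_{k\in I}$. Since $v_k\le\Delta\sigma^2$, we have, for every fixed vector $u$,

$$\mathbf E\|Z\|^2=\sigma^2,\qquad \operatorname{Var}\|Z\|^2=2\sum_{k\in I}v_k^2\le2\Delta\sigma^4,\qquad \mathbf E(u,Z)^2\le\Delta\sigma^2\|u\|^2. \tag{6.1}$$

**Proof of Proposition 1.** A block with $j>J$ contributes $s_j$ to the risk. Fix a block with $j\le J$, restrict $\theta$ to it, and put

$$c=(1+\varphi)\sigma^2,\qquad X=\|\theta+Z\|^2,\qquad m=\mathbf EX=s+\sigma^2,\qquad\hat\lambda=(1-c/X)_+ .$$

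By symmetry, $(\theta,Z)$ and $\|Z\|^2$ are uncorrelated, so (6.1) gives $\operatorname{Var}X\le4\Delta\sigma^2m$. Next,

$$(1-\hat\lambda)m^2=(1-\hat\lambda)X(2m-X)+(1-\hat\lambda)(X-m)^2\le c(2m-X)+(X-m)^2 .$$

Indeed, $(1-\hat\lambda)X=\min(X,c)$, and $X<c$ implies $2m-X>0$ because $c\le2m$. Taking expectations, we get $\mathbf E(1-\hat\lambda)\le(1+\varphi+4\Delta)\sigma^2/m$. By Lemma 1,

$$\mathbf E\|\hat\lambda(\theta+Z)-\theta\|^2\le(1+\varphi+4\Delta)H(s,\sigma^2)+\mathbf E\big[\hat\lambda\,(\|Z\|^2-c)_+\big]. \tag{6.2}$$

The last term is at most $\sigma^2\mathbf E(V-\varphi)_+$, where $V=\sum_{k\in I}(v_k/\sigma^2)(\xi_k^2-1)$. For $0\le u\le1/4$,

$$\log\mathbf Ee^{u(\xi_k^2-1)}=-u-\tfrac12\log(1-2u)\le2u^2 .$$

With $t=\varphi/(4\Delta)$ we have $tv_k/\sigma^2\le1/4$, and hence

$$\mathbf Ee^{t(V-\varphi)}\le e^{2t^2\Delta-t\varphi}=e^{-\varphi^2/(8\Delta)}. \tag{6.3}$$

Since $x_+\le e^{tx}/t$, it follows that $\mathbf E(V-\varphi)_+\le(4\Delta/\varphi)e^{-\varphi^2/(8\Delta)}$. Summing over the blocks finishes the proof. □

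**Proof of Lemma 2.** Let $x_j=\nu(1+\rho)^j$. For $j\ge2$, the length of $I_j$ differs by at most 1 from $x_j-x_{j-1}=\rho x_{j-1}\ge\rho\nu$, and $\rho\nu\to\infty$. Summing over blocks gives

$$|\kappa_j-x_j|\le\big(\rho+(\rho\nu)^{-1}\big)x_j,\qquad j\ge1 .$$

Thus $|I_j|\sim\rho x_j$ and $k\sim x_j$ as $\varepsilon\to0$, uniformly in $j\ge2$ and $k\in I_j$. By (B4), uniformly in $j\ge2$,

$$\sigma_j^2\sim b_*^{-2}\varepsilon^2\rho\,x_j^{2\beta+1},\qquad\Delta_j\sim(\rho x_j)^{-1}. \tag{6.4}$$

Also $v_k\asymp\varepsilon^2k^{2\beta}$ for all $k$, so $\sigma_1^2\asymp\varepsilon^2\nu^{2\beta+1}$ and $\Delta_1=O(1/\nu)$. This proves (a). It also proves (b), the first ratio $\sigma_2^2/\sigma_1^2$ being $O(\rho)$.

Below, $C$ denotes constants independent of $j$ and $\varepsilon$. Since $\kappa_J>N^*$, for every $j\ge J$ we have

$$\rho^{-3}<\sum_{k\le\kappa_j}v_k\le C\varepsilon^2x_j^{2\beta+1}\le C\sigma_j^2/\rho,$$

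which gives (c).

Finally, $e^{-\varphi_j^2/(8\Delta_j)}\le C\Delta_j^{2\beta+2}$ because $\gamma<1/2$. Moreover $\Delta_j\le C/(\rho k)$ for $k\in I_j$, $j\ge2$. The sum in (d) is therefore at most

$$C\varepsilon^2\Big(\nu^{-1}+\rho^{-2\beta-2}\sum_{k\ge\nu}k^{-2}\Big)=o(\varepsilon^2).\qquad\square$$

**Proof of Proposition 2.** By (B2), $\Delta_j\le\varphi_j\le1$. Proposition 1 and Lemma 2(a),(d) give

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le(1+o(1))\sum_{j\le J}H(s_j,\sigma_j^2)+\sum_{j>J}s_j+o(\varepsilon^2).$$

For $j=1$, use $H(s_1,\sigma_1^2)\le\sigma_1^2=O(\varepsilon^2\nu^{2\beta+1})$. For $j\ge2$ put $H_j=H(s_j,\sigma_{j-1}^2)$, so that $\sum_{j\ge2}H_j=S_\varepsilon(\theta)\le M$. If $2\le j\le J$, then $H(s_j,\sigma_j^2)\le(1+o(1))H_j$ by Lemma 2(b). If $j>J$, then Lemma 2(c) and $H_j\le M$ give

$$s_j=\frac{H_j}{1-H_j/\sigma_{j-1}^2}\le(1+o(1))H_j .$$

These bounds are uniform in $j$ and $\theta$, and their sum is the required inequality. □

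**Proof of Proposition 3.** We may assume that $5\sup_j\Delta_j^{1/4}<1$.

*One block.* Let $\delta=\Delta^{1/4}$. We claim that every ball $\{\|\vartheta\|^2\le s\}$ carries a prior under which any estimator $T$ of $\vartheta$ from $Y=\vartheta+Z$ has average risk at least $(1-5\delta)H(s,\sigma^2)$.

The case $s=0$ is trivial. Otherwise put $\tau=s/((1+\delta)\sigma^2)$, and let $\vartheta$ be independent of $Z$ and distributed as $\sqrt\tau Z$. The prior will be the law of $\vartheta$ given $B=\{\|\vartheta\|^2\le s\}$. By (6.1) and Chebyshev's inequality, $\mathbf P(B^c)\le2\Delta/\delta^2=2\delta^2$.

The Gaussian vector $W=\vartheta-\frac{\tau}{1+\tau}Y$ is uncorrelated with $Y$, hence independent of it. It is distributed as $\sqrt{\tau/(1+\tau)}\,Z$, so

$$h:=\mathbf E\|W\|^2=H\Big(\frac s{1+\delta},\sigma^2\Big)\ge(1-\delta)H(s,\sigma^2),\qquad\mathbf E\|W\|^4\le3h^2 .$$

Write $T-\frac\tau{1+\tau}Y=tu$, where the scalar $t$ and the unit vector $u$ are functions of $Y$. Then

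$$\|T-\vartheta\|^2=\|tu-W\|^2\ge\|W\|^2-(u,W)^2,$$

and $\mathbf E(u,W)^2\le\Delta h$ by independence and (6.1). The Cauchy–Schwarz inequality now gives

$$\mathbf E\big[\|T-\vartheta\|^2\,\big|\,B\big]\ge\mathbf E\big[\|T-\vartheta\|^2\mathbf 1_B\big]\ge h-\sqrt{3h^2\,\mathbf P(B^c)}-\Delta h\ge(1-4\delta)h,$$

which proves the claim.

*All blocks.* Fix $\theta\in\Theta$. Every $\vartheta$ with $\|\vartheta\|_{(j)}^2\le s_{j+1}$ for all $j$ belongs to $\Theta$, since

$$\sum_ka_k^2\vartheta_k^2\le\sum_{j\ge1}a_{\kappa_j}^2s_{j+1}\le\sum_ka_k^2\theta_k^2\le Q .$$

Draw the blocks of $\vartheta$ independently, using in block $j$ the prior above with $s=s_{j+1}$. The observations outside $I_j$ are independent of the signal and noise in $I_j$. Conditioning on them, we see that any estimator has average loss at least $(1-5\Delta_j^{1/4})H(s_{j+1},\sigma_j^2)$ on $I_j$. Sum over $j$, and bound the average risk by the maximal risk on $\Theta$. □

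This completes the proof of Theorem 1.

## Appendix

This appendix is not needed for Theorem 1. It shows that keeping the factor $\hat\lambda$ in (6.2) also yields the non-asymptotic blockwise oracle inequality of CT, with smaller constants. Let $\Lambda^*$ be the set of weights in $[0,1]$ that are constant on each of $I_1,\dots,I_J$ and vanish beyond $N$.

**Proposition 4.** *For arbitrary blocks, arbitrary $b_k>0$, penalties $0<\varphi_j\le1$ and $\theta\in\ell_2$,*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le\Big(1+\max_{j\le J}\Big(\varphi_j+\frac{5\Delta_j}{\varphi_j}\Big)\Big)\inf_{\lambda\in\Lambda^*}R_\varepsilon(\lambda,\theta)+8\varepsilon^2\sum_{j\le J}\Big(\max_{k\in I_j}b_k^{-2}\Big)e^{-\varphi_j^2/(8\Delta_j)} .$$

This implies Proposition 1 of CT. The assumptions there force $\varphi_j<1$, the leading factor has $2\varphi_j+16\Delta_j/\varphi_j$, and the exponent has $16(1+2\sqrt{\varphi_j})^2$ in place of 8.

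*Proof.* In the notation of the proof of Proposition 1, let $D=\sigma^2(V-\varphi)_+$, $L=(\theta,Z)_+$ and $U=s+2L+D$. Since $X\le c+U$, we have $\hat\lambda\le U/(c+U)\le U/m$. The last term of (6.2) therefore satisfies

$$\mathbf E\hat\lambda D\le\big(s\,\mathbf ED+\mathbf EL^2+2\,\mathbf ED^2\big)/m. \tag{A.1}$$

From $(V-\varphi)_+\le V^2/(4\varphi)$ and $\mathbf EV^2\le2\Delta$ we get $\mathbf ED\le\Delta\sigma^2/(2\varphi)$. By symmetry and (6.1), $\mathbf EL^2\le\Delta\sigma^2s/2$. So the first two terms of (A.1) contribute at most $(\Delta/\varphi)H(s,\sigma^2)$.

For the third term we use

$$\mathbf E(V-\varphi)_+^2\le4\Delta e^{-\varphi^2/(8\Delta)} .$$

If $\varphi^2\le4\Delta$, this follows from $\mathbf EV^2\le2\Delta\le4\Delta e^{-1/2}$. Otherwise it follows from (6.3), because $x_+^2\le e^{tx}/t^2$ and $t^{-2}\le4\Delta$. As $m\ge\sigma^2$, the risk in the block is at most

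$$(1+\varphi+5\Delta/\varphi)H(s,\sigma^2)+8\Delta\sigma^2e^{-\varphi^2/(8\Delta)} .$$

It remains to sum over the blocks, using $\Delta_j\sigma_j^2=\varepsilon^2\max_{k\in I_j}b_k^{-2}$ and, by (2.1),

$$\inf_{\lambda\in\Lambda^*}R_\varepsilon(\lambda,\theta)=\sum_{j\le J}H(s_j,\sigma_j^2)+\sum_{j>J}s_j .\qquad\square$$
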